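# Sharp Convergence Orders for an Exponential Penalty Algorithm with Full Newton Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Murphy's exponential multiplier algorithm at a solution that satisfies linear independence and the strong second order condition, but not necessarily strict complementarity. Let the penalty parameters satisfy $r_{k+1}=r_k^q$, and after sufficiently many exact iterations replace each minimization by three full Newton steps. The primal iterates then converge with order at least $q$ for every $1<q<(1+\sqrt3)/2$. The constant is sharp: on a convex problem in two variables, for every $q>(1+\sqrt3)/2$ and any fixed number of full steps, the iterates stay bounded away from the feasible region. For runs satisfying a stated progress condition, we also find the best orders with affine constraints and with strict complementarity.

---

In [10] Murphy considered the nonlinear program NLP,

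$$\underset{x\in E^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

and the following safeguarded form of the exponential multiplier method of [7].

**Step 1:** Starting from $x_{k-1}$, obtain $x_k$ by minimizing

$$F_k(x)=f(x)+\sum_{i=1}^m\frac{\lambda_i^k}{r_k}\exp[r_kg_i(x)]. \tag{2}$$

**Step 2:** Set

$$\gamma_i^k=\lambda_i^k\exp[r_kg_i(x_k)],\qquad \lambda_i^{k+1}=\min[U_k,\max[L_k,\gamma_i^k]]. \tag{3}$$

Here $\lambda^1>0$, $0<L_k<U_k$, and

$$r_k\to\infty,\quad L_k\to0,\quad U_k\to\infty,\quad r_kL_k\to\infty,\quad U_k/r_k\to0. \tag{4}$$

We also take $r_k>1$ to be nondecreasing. Thus $1/r_{k-1}\le\lambda_i^k\le r_k$ for large $k$, and $r_k\lambda_i^k\to\infty$.

Murphy argued that convergence is superlinear under strict complementarity, and stressed that (2) is twice differentiable. That property makes Newton's method available for Step 1. We ask how much of the rate survives when strict complementarity is dropped and the Newton steps are counted. An iteration is *exact* if $\nabla F_k(x_k)=0$. A *$j$-step iteration* takes $j$ Newton steps on $F_k$ from $x_{k-1}$. All Newton steps in this paper have step length one.

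Let $\ell(x,\lambda)=f(x)+\sum\lambda_ig_i(x)$, with derivatives taken in $x$, and let $(x^*,\lambda^*)$ be a Kuhn–Tucker pair. Divide the binding constraints into

$$B=\{i:\lambda_i^*>0\},\qquad D=\{i:g_i(x^*)=\lambda_i^*=0\}.$$

Our assumptions are:

1. $f,g_1,\dots,g_m$ have Lipschitz second derivatives near $x^*$.
2. The gradients $\nabla g_i(x^*)$, $i\in B\cup D$, are linearly independent.
3. $\nabla^2\ell(x^*,\lambda^*)$ is positive definite on $\{d:\nabla g_i(x^*)'d=0,\ i\in B\}$.

We measure the error by

$$u_k=\big(\log(\gamma_i^k/\lambda_i^*)\big)_{i\in B},\qquad E_k=\|x_k-x^*\|+\|u_k\|, \tag{5}$$

and call $\limsup_k[\log(1/E_k)]^{1/k}$ the *order* of a run with $E_k\to0$. The zero multipliers are not included in $E_k$. By assumption 2, least squares at $x_k$ recovers all the multipliers to within $O(E_k)$.

With $J=2^j$, the thresholds to be established are as follows.

| Case | Further hypothesis | Steps | Threshold $q^*$ |
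|---|---|---|---|
| S | $D=\emptyset$ | $j\ge1$ | $2J/(J+1)$ |
| A | $g_i$ is affine for $i\in B$ | $j\ge2$ | positive root of $(J+1)q^2=J(q+1)$ |
| G | none | $j\ge3$ | $(1+\sqrt3)/2$ |

Theorem 2 attains every order below $q^*$. Theorems 3 and 4 give the senses in which $q^*$ cannot be exceeded.

The idea of combining superlinear growth of a penalty parameter with a few Newton-type steps is found in Gould [5] and, for the exponential penalty, in Cominetti and Dussault [1]. The closest work is Dussault [2], where the order $4/3$ is obtained for augmented nonquadratic penalties. We claim no novelty for attaining that order in case S. Griva and Polyak [6] obtain order $3/2$ with primal-dual steps. These analyses concern nondegenerate solutions. Tseng and Bertsekas [12] give rates for linear programs, and Laude [8] bounds the Newton work of a proximal variant.

Without strict complementarity, fast convergence is known for the quadratic method of multipliers [4] and for primal-dual smoothing methods [11], while it fails for a broad class of interior methods [9]. We know of no earlier superlinear estimate in Newton steps for (2)–(3) in this situation, nor of the lower bounds below.

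Throughout, $c$ and $C$ denote positive constants independent of $k$. For one Newton step $x^+=x+d$, with parameters $r$ and $\lambda$, write

$$w_i=\lambda_i\exp[rg_i(x)],\qquad \delta_i=r\nabla g_i(x)'d,\qquad \mu_i=w_i(1+\delta_i).$$

A superscript $+$ indicates evaluation at $x^+$. The Newton equation is

$$\nabla^2\ell(x,w)d+\nabla\ell(x,\mu)=0. \tag{6}$$

If $g_i$ is convex, then

$$w_i^+\ge w_ie^{\delta_i}\ge\mu_i. \tag{7}$$

We first show that accurate minimization can limit the algorithm to a linear rate in Newton steps, whatever the parameters.

**Theorem 1.** Apply the algorithm to the problem of minimizing $y^2/2$ subject to $y\le0$, with $y_0\le0$. Suppose iteration $k$ takes $j_k\ge1$ Newton steps and ends with $|F_k'(y_k)|\le M/r_k$, where $M$ is fixed. Then $y_k\ne0$, and $|y_k|\ge e^{-2j_k}|y_{k-1}|$ for all large $k$.

**Proof.** In iteration $k$ put $\sigma=-r_ky$ and $\omega=r_k\lambda^k$, so that $\omega\to\infty$. A Newton step gives

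$$\sigma^+=(1+\sigma)\frac{\omega e^{-\sigma}}{1+\omega e^{-\sigma}}. \tag{8}$$

Hence $0<\sigma^+<\sigma+1$. In particular $\gamma^k<\lambda^k$, so the multipliers are bounded and the upper safeguard is eventually inactive.

Let $\sigma^0$ and $\bar\sigma$ be the first and last values in iteration $k$. We must bound $\sigma^0/\bar\sigma=|y_{k-1}/y_k|$. Since $\mu=-y^+$, (7) gives $|y_{k-1}|\le\gamma^{k-1}\le\lambda^k$, that is, $\sigma^0\le\omega$. The stopping test gives $\omega e^{-\bar\sigma}\le\bar\sigma+M$, so $\bar\sigma\ge\frac12\log\omega\ge1$ for large $k$.

If $\sigma^0\le2\log\omega$, the ratio is at most $4<e^2$. Otherwise (8) shows that the first step produces a value at most $(1+\sigma^0)e^{-\sigma^0/2}\le1$. Then $\bar\sigma\le j_k$, and the ratio is at most $\omega\le e^{2j_k}$. ∎

In this proof the first step after a large increase in $r$ hardly feels the constraint and lands almost at the solution. The later steps move slowly into the feasible region. This suggests stopping them early.

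For $i\in B$ let $u_i=\log(\lambda_i/\lambda_i^*)$ and $v_i=\log(w_i/\lambda_i^*)$. Let $a=\|x-x^*\|$ and $p_i=\mu_i-\lambda_i^*$. Then $\delta_i=\lambda_i^*/w_i-1+p_i/w_i$, and near $x^*$

$$v_i^+=(e^{-v_i}-1+v_i)+p_i/w_i+O(r\|d\|^2),\qquad i\in B. \tag{9}$$

The last term is absent if $g_i$ is affine. By assumptions 2 and 3, the matrix

$$K_I=\begin{bmatrix}\nabla^2\ell(x^*,\lambda^*)&\nabla g_I(x^*)\\ \nabla g_I(x^*)'&0\end{bmatrix}$$

is nonsingular both for $I=B$ and for $I=B\cup D$. The next two lemmas use these two matrices in turn.

**Lemma 1.** Let $\zeta=r^2\sum_{i\notin B}w_i$. If $a,\|u\|,\|v\|,\zeta$ and $1/r$ are sufficiently small, the Newton step is defined and

$$a^+\le C\big[a^2+\|v\|a+(\|u\|+\|v\|^2+\zeta)/r\big], \tag{10}$$

$$\|v^+\|\le C\big[\|v\|^2+ra^2+(\|u\|+\zeta)/r\big]. \tag{11}$$

If $g_i$ is affine for $i\in B$, the term $\|v\|a$ may be omitted from (10), and $ra^2$ may be replaced by $a^2$ in (11).

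**Proof.** Put $h=x^+-x^*$ and

$$H=\nabla^2\ell(x,w)+r\sum_{i\notin B}w_i\nabla g_i(x)\nabla g_i(x)'.$$

Then $H=\nabla^2\ell(x,\lambda^*)+O(\|v\|+\zeta/r)$, and the term $\|v\|$ is absent in the affine case. Taylor's formula, (6), and $rg_i(x)=v_i-u_i$ give

$$Hh+\sum_{i\in B}p_i\nabla g_i(x)=O(a^2+\|v\|a+\zeta/r),$$

$$\nabla g_i(x)'h-\frac{p_i}{rw_i}=\frac{e^{-v_i}-1+v_i-u_i}{r}+O(a^2),\qquad i\in B.$$

The matrix of this system is close to $K_B$, so it has a uniformly bounded inverse. Eliminating $p_B$ leaves the Hessian of (2), which is therefore nonsingular. Both $\|h\|$ and $\|p_B\|$ are bounded by the right side of (10). Substituting in (9), with $\|d\|\le a+a^+$ and $\|v\|a\le\|v\|^2+a^2$, gives (11). ∎

**Lemma 2.** Fix $M$ and suppose $a\le M/r$. Suppose the following are sufficiently small, depending on $M$: $\|v\|$ and $1/r$; $\lambda_i$ and $1/(r\lambda_i)$ for $i\in D$; and $r^2w_i$ for nonbinding $i$. Then the Newton step is defined and, with $C$ depending on $M$,

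$$a^+\le C/r,\qquad \|v^+\|\le C(\|v\|^2+1/r), \tag{12}$$

$$|rg_i(x^+)-rg_i(x)+1|\le C/(r\lambda_i),\qquad i\in D. \tag{13}$$

**Proof.** For $i\in D$, $rg_i(x)$ is bounded, so $c\lambda_i\le w_i\le C\lambda_i$. Define $H$ as above, but sum only over the nonbinding constraints. Then

$$Hd+\sum_{i\in B\cup D}p_i\nabla g_i(x)=O(1/r),$$

$$\nabla g_i(x)'d-\frac{p_i}{rw_i}=\frac{\lambda_i^*/w_i-1}{r},\qquad i\in B\cup D.$$

The matrix is close to $K_{B\cup D}$, so the step is defined and $d$ and these $p_i$ are $O(1/r)$. This and (9) give (12). For $i\in D$ we have $\delta_i=-1+p_i/w_i$. Since $r\|d\|^2=O(1/r)$, (13) follows. ∎

The condition $r_kL_k\to\infty$ in (4) makes the right side of (13) tend to zero. The constraints in $D$ therefore all move toward strict feasibility together, however they are coupled.

To connect successive iterations, let $R_k=r_k/r_{k-1}$ and let $v^0$ be the value of $v$ at the start of iteration $k$. While the safeguards are inactive on $B$, (3) gives

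$$r_kg_B(x_k)=u_k-u_{k-1},\qquad v^0=u_{k-1}+R_k(u_{k-1}-u_{k-2}). \tag{14}$$

**Lemma 3.** Let $r_{k+1}=r_k^q$ with $q>1$. Suppose the iterations are exact and $x_k\to x^*$. Let $\beta<1$, or let $\beta<q/(q-1)$ if $D=\emptyset$. Then $\lambda^k\to\lambda^*$, and for all large $k$

$$E_k\le r_k^{-\beta},\qquad r_kg_i(x_k)\le-\tfrac12\quad(i\in D). \tag{15}$$

**Proof.** Nonbinding constraints have $\gamma_i^k\le r_ke^{-cr_k}$. Since $\nabla\ell(x_k,\gamma^k)=0$, assumption 2 gives $\gamma^k\to\lambda^*$, and hence $\lambda^k\to\lambda^*$. We use the standard error bound [3]: under assumptions 1–3, all $(x,\gamma)$ near $(x^*,\lambda^*)$ satisfy

$$\|x-x^*\|+\|\gamma-\lambda^*\|\le C\big(\|\nabla\ell(x,\gamma)\|+\max_i|\min[\gamma_i,-g_i(x)]|\big).$$

At $(x_k,\gamma^k)$ the terms with $i\in B$ are at most $(E_k+E_{k-1})/r_k$, by (14). Let $i\in D$. If $\gamma_i^k\le1/r_k$, then $g_i(x_k)\le0$ and the term is at most $1/r_k$. Otherwise $\gamma_i^k$ and $\lambda_i^k$ both lie in $[1/r_k,1]$, and $|g_i(x_k)|\le(\log r_k)/r_k$.

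Thus $E_k$ and $\gamma_i^k$, $i\in D$, are $O((\log r_k)/r_k)$. Since $\lambda_i^k\ge1/r_{k-1}$, we get $\gamma_i^k/\lambda_i^k\to0$ for $i\in D$. This proves (15) for $\beta<1$.

If $D=\emptyset$, the same bound gives $E_k\le CE_{k-1}/r_k+Cr_ke^{-cr_k}$. Apply it $t$ times, where $1+q^{-1}+\dots+q^{1-t}>\beta$. ∎

**Theorem 2.** Let assumptions 1–3 hold, and let $j$ and $q^*$ be as in case S, A or G. Take $r_{k+1}=r_k^q$ with $1<q<q^*$. Suppose the exact iterates converge to $x^*$, as they do in the convex setting of [10]. If $j$-step iterations are used from any sufficiently large index $K$ on, then

$$\lambda^k\to\lambda^*,\qquad E_k=O(1/r_k),$$

so the order is at least $q$. If $D\ne\emptyset$, then in addition

$$\|x_k-x^*\|\ge c/r_k,\qquad \gamma_i^k/\lambda_i^k\to e^{1-j}\quad(i\in D). \tag{16}$$

In case S, $E_k\le r_k^{-\beta}$ for $k\ge K$ and some $\beta>1/(q-1)$.

**Proof.** Note that $q<2$. Put $\nu=\beta+q-q^2$, where $\beta$ is chosen as follows.

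- In case S, take $1/(q-1)<\beta<q/(q-1)$ with $J(\beta-q)>\beta q$. At the upper endpoint this inequality reads $J(2-q)>q$, which is $q<q^*$.
- In case A, take $\beta<1$ with $2\beta>q$ and $J\nu>q^2$. Both inequalities hold at $\beta=1$.
- In case G, take $\beta<1$ with $\nu+\beta q>q^2$, $8\nu>q^2$ and $8\beta>5q$. At $\beta=1$ the first reads $2q^2-2q<1$, which is $q<q^*$, and it implies the other two.

We prove (15) by induction. Lemma 3 supplies it for $K-2$ and $K-1$. The constants below do not depend on $K$.

Consider iteration $k\ge K$, and write $T=r_{k-2}$ and $r=r_k=T^{q^2}$. At its start, (14) and (15) give

$$a,\ \|u\|\le T^{-\beta q},\qquad \|v\|\le3T^{-\nu},\qquad \zeta\le mr^3e^{-R_k/2}. \tag{17}$$

Thus $\zeta$ decreases faster than any power of $r$. The same is true of the nonbinding $w_i$ at all points near $x^*$. For $i\in D$, the second part of (15) gives

$$\lambda_i^{t+1}\le\max[L_t,e^{-1/2}\lambda_i^t],\qquad K-1\le t<k. \tag{18}$$

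So $\lambda_i^k$ is as small as Lemma 2 requires if $K$ is large.

*Case S.* Let $b=\|v\|+ra$ and $\tau=T^{-\beta q}$. The initial value satisfies $b_0\le4T^{q^2-\beta q}$, since $\nu>\beta q-q^2>0$. Lemma 1 applies at every step and gives

$$b^+\le C(b^2+\tau),\qquad a^++\|v^+\|\le C(b^2+\tau/r).$$

Consequently $E_k\le C(b_0^J+\tau^2+\tau/r)$. By the choice of $\beta$, each term is $o(r^{-\beta})$, and (15) follows. Here $\beta>1$, so $E_k=O(1/r_k)$.

*Cases A and G.* Apply Lemma 1 to the first step. We have $ra^2\le T^{q^2-2\beta q}\to0$. In case G we also have

$$r\|v\|a\le3T^{q^2-\nu-\beta q}\to0.$$

Hence $ra^+\to0$ in both cases, and so $rg_i(x^+)\to0$ for $i\in D$. By (11), in case A

$$\|v^+\|\le C(T^{-2\nu}+1/r)\le Cr^{-2/J},$$

and in case G

$$\|v^+\|\le C(T^{-2\nu}+T^{q^2-2\beta q}+1/r)\le Cr^{-1/4}.$$

Apply Lemma 2 to the remaining $j-1$ steps, enlarging $M$ each time. By (12), $E_k\le C/r\le r^{-\beta}$. By (13),

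$$r_kg_i(x_k)=1-j+o(1),\qquad i\in D.$$

This completes the induction and proves (16). Finally, (18) gives $\lambda_i^k\to0$ for $i\in D$, and the bounds already obtained give convergence of the other multipliers. ∎

We turn to lower bounds. With $x=(z,y)$, consider

$$\text{minimize}\ -z+z^2+zy+\tfrac12y^2\quad\text{subject to}\quad g_1=z+\tfrac\kappa2y^2\le0,\quad g_2=y\le0. \tag{19}$$

Call this problem $P_A$ when $\kappa=0$ and $P_G$ when $\kappa=1$. Its objective is strongly convex, $x^*=0$, $\lambda^*=(1,0)$, and assumptions 1–3 hold. Let $P_S$ be the problem obtained by fixing $y=0$ and deleting $g_2$. On $P_S$ we take $\lambda^1>1$ and all $U_k>1$. For these problems (6) reads

$$\mu_1=1-2z^+-y^+, \tag{20}$$

$$z^++(1+\kappa w_1)y^+=-\kappa(\mu_1-w_1)y-\mu_2, \tag{21}$$

with (21) omitted for $P_S$.

Call a run *regular* if $E_k>0$ for large $k$ and

$$E_k/E_{k-1}\to0,\qquad \limsup_k\gamma_i^k/\lambda_i^k<1\quad(i\in D). \tag{22}$$

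That is, the error decreases superlinearly, and the update reduces each degenerate multiplier by a fixed factor before the safeguards act. The parameters of such a run may be chosen adaptively, with full knowledge of the problem.

**Lemma 4.** Consider a regular run on one of these problems, in which each iteration is exact or takes at least one Newton step. For large $k$,

$$cE_k\le u_k\le E_k,\qquad v^0\le-cR_kE_{k-2}. \tag{23}$$

Moreover,

$$E_k\ge cE_{k-1}/r_k\ \text{ on }P_S,\qquad E_k\ge-y_k\ge c/r_k\ \text{ on }P_A\text{ and }P_G. \tag{24}$$

**Proof.** By (7) and (20), or by stationarity, $\gamma_1^k\ge1-2z_k-y_k$.

On $P_A$ and $P_G$, regularity gives $r_ky_k\le-c$. By (14), $r_kg_1(x_k)\to0$, so $z_k=o(|y_k|)$. Hence $u_k\ge|y_k|/2$.

On $P_S$, induction gives $u_k>0$. Indeed, $\gamma_1^k\ge1-2z_k>1$ if $z_k<0$, and $\gamma_1^k\ge\lambda_1^k>1$ otherwise. For large $k$ we have $u_k\ge\log(1+2|z_k|)\ge|z_k|$ in the first case, and $r_kz_k=u_k-u_{k-1}\le u_k$ in the second. Thus $|z_k|\le u_k$ and $u_{k-1}\le(1+r_k)u_k$.

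This proves (24) and the first part of (23). It follows that $u_{k-1}=o(u_{k-2})$. Since $R_k\ge1$, (14) gives the second part. ∎

The runs of Theorem 2 are regular on all three problems. On $P_A$ and $P_G$ this follows from (16). On $P_S$ the proof of (24) used only $E_k\to0$. It yields $E_{k-1}\ge c^kr_k^{-1/(q-1)}$, whereas $E_k\le r_k^{-\beta}$ with $\beta>1/(q-1)$.

**Theorem 3.** Consider a regular run on $P_S$ or $P_A$ in which iteration $k$ takes $j_k$ Newton steps, with $1\le j_k\le j$ for large $k$. Then

$$E_k\ge\exp[-C(q^*)^k]$$

for large $k$, where $q^*$ is the threshold of case S or case A, respectively.

**Proof.** Let $x^0,\dots,x^{j_k}$ be the points of iteration $k$. Put $r=r_k$ and $\alpha_t=|v^t|+E_k$, and note that $rz^t=v^t-u_{k-1}$. We argue backward from $t=j_k$ to $t=1$, with the hypothesis

$$\alpha_t\to0,\qquad y^t=O(E_k).$$

It holds for $t=j_k$, where $\alpha_t\le2E_k$.

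Assume it for some $t\ge1$, and consider the step from $x^{t-1}$ to $x^t$. By (24), $u_{k-1}/r=O(E_k)$, so $z^t=O(\alpha_t)$. By (20), $\mu_1=1+O(\alpha_t)$ is positive, and hence so is $1+\delta_1$. Since $v^t=v^{t-1}+\delta_1$,

$$\delta_1-\log(1+\delta_1)=v^t-\log\mu_1=O(\alpha_t).$$

Therefore $\delta_1=O(\sqrt{\alpha_t})$ and

$$\alpha_{t-1}\le C\sqrt{\alpha_t}. \tag{25}$$

On $P_A$ we must also bound $y^{t-1}$ when $t\ge2$. Both $rz^{t-1}$ and $rz^t$ tend to zero. We claim that $rw_2\ge1$ at $x^{t-1}$. If $ry^{t-1}\ge-2$, this follows from $r\lambda_2^k\to\infty$. Otherwise (7) and (21), applied to the preceding step, give $w_2\ge-z^{t-1}-y^{t-1}\ge1/r$. Now $\mu_2=-z^t-y^t=O(E_k)$, and so

$$|y^t-y^{t-1}|=\Big|-\frac1r+\frac{\mu_2}{rw_2}\Big|=O(E_k).$$

This completes the backward induction.

Combining (23) and (25),

$$R_kE_{k-2}\le CE_k^{1/J}.$$

Let $S_k$ be the sum of $\log(1/E_t)$ from a fixed large index up to $t=k$. Taking logarithms and summing gives

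$$\log r_k\le S_{k-2}-S_k/J+O(k).$$

By (24), $\log r_k+O(1)$ is at least $S_k-2S_{k-1}+S_{k-2}$ on $P_S$, and at least $S_k-S_{k-1}$ on $P_A$. Hence

$$(1+1/J)S_k\le\begin{cases}2S_{k-1}+O(k)&\text{on }P_S,\\ S_{k-1}+S_{k-2}+O(k)&\text{on }P_A.\end{cases}$$

Each recurrence has nonnegative coefficients and dominant root $q^*>1$. Thus $S_k=O((q^*)^k)$. ∎

On $P_G$ the curvature of $g_1$ creates a further obstacle. The first Newton step can overshoot into the infeasible region, and the return is very slow. We treat the return first.

**Lemma 5.** On $P_G$ let $Q=\nabla^2f$, let $\hat x$ be the unconstrained minimizer of $f$, and put $N(x)=1+\|x-\hat x\|_Q$, where $\|x\|_Q^2=x'Qx$. Every Newton step satisfies

$$N(x^+)\le(1+C/r)N(x). \tag{26}$$

If $x$ lies in a fixed bounded set, $r\lambda_i\ge1$ and $rg_i(x)\ge2\log r$, then

$$g_i(x^+)\ge g_i(x)-C/r. \tag{27}$$

**Proof.** The Hessian of (2) is

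$$H=Q+rw_1\nabla g_1\nabla g_1'+(w_1+rw_2)\nabla g_2\nabla g_2'.$$

Define $d_0$ by $\nabla g_1'd_0=-1/r$ and $\nabla g_2'd_0=-w_2/(w_1+rw_2)$. Then $\|d_0\|\le(2+|y|)/r$, and $d_1=d-d_0$ satisfies

$$Hd_1=-Q(x+d_0-\hat x).$$

Thus $x^+-\hat x=(I-H^{-1}Q)(x+d_0-\hat x)$. Since $H\succeq Q$, the matrix $I-H^{-1}Q$ has $Q$-norm at most one. This gives (26). Also

$$rw_i(\nabla g_i'd_1)^2\le d_1'Hd_1\le\|x+d_0-\hat x\|_Q^2.$$

Under the further hypotheses the right side is bounded and $rw_i\ge r^2$. Hence $\nabla g_i'd\ge-C/r$, and convexity gives (27). ∎

**Lemma 6.** Consider a run on $P_G$ as in Lemma 4. Let $x^1$ be the result of one Newton step on $F_k$ from $x_{k-1}$, and let $V=\max[0,g_1(x^1),g_2(x^1)]$. If $k$ is large and $R_k\ge(\log r_k)^2$, then

$$r_kV\ge c\min[R_k,\ R_k^2/r_{k-2}]-1. \tag{28}$$

**Proof.** At the starting point, Lemma 4 gives $r_ky\le-cR_k$ and $v^0\le-cR_k/r_{k-2}$. Therefore

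$$1-w_1\ge c\min[1,R_k/r_{k-2}],\qquad w_2\le r_ke^{-cR_k}.$$

By (26), $\delta_2=O(r_k)$, so $|\mu_2|\le1/r_k$ for large $k$.

Both coordinates of $x^1$ are at most $V$. Hence (20) gives $\mu_1\ge1-3V$, and (21) gives

$$3V\ge(1-w_1-3V)|y|-1/r_k.$$

Since $|y|\le1$, we obtain $6r_kV\ge(1-w_1)r_k|y|-1$, which implies (28). ∎

**Theorem 4.** The following hold on $P_G$.

(a) Suppose that, for large $k$, iteration $k$ of a regular run takes $j_k\ge1$ Newton steps, where $\log j_k=o(\log r_k)$. Then the order of the run is at most $(1+\sqrt3)/2$.

(b) Let $r_{k+1}=r_k^q$ with $q>(1+\sqrt3)/2$, and fix any $j\ge1$. Use exact iterations before index $K$ and $j$-step iterations from $K$ on. For every sufficiently large $K$ there is a constraint $i$ with

$$\inf_{k\ge K}g_i(x_k)>0.$$

No regularity is assumed in (b).

**Proof.** (a) Since $j_k\le r_k$ eventually, (26) bounds all inner iterates uniformly. By (14) and (22), $r_kg_i(x_k)\le1$ for large $k$. It follows from (27) that

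$$r_kV\le2\log r_k+Cj_k,$$

for otherwise some $r_kg_i$ would remain above $2\log r_k$ to the end of the iteration. By Lemma 6, either $R_k<(\log r_k)^2$ or $\min[R_k,R_k^2/r_{k-2}]\le r_k^{o(1)}$. In every case

$$(1-o(1))\log r_k\le\log r_{k-1}+\tfrac12\log r_{k-2}.$$

The positive root of $q^2=q+\frac12$ is $(1+\sqrt3)/2$, so $\limsup(\log r_k)^{1/k}$ is at most this number. Now use $E_k\ge c/r_k$.

(b) First consider the run in which all iterations are exact. Since $F_k(x_k)\le F_k(0)\to0$, its iterates are bounded and $\limsup f(x_k)\le0$. The penalty terms are also bounded, which gives $g_i(x_k)\le C(\log r_k)/r_k$. Hence $x_k\to0$. Lemma 3, with $1/q<\beta<1$, gives $1/(2r_k)\le E_k\le r_k^{-\beta}$ and $\gamma_2^k/\lambda_2^k\le e^{-1/2}$. So this run is regular.

Lemma 6 therefore applies to the first Newton step of iteration $K$. We have

$$R_K=r_K^{1-1/q},\qquad R_K^2/r_{K-2}=r_K^{(2q^2-2q-1)/q^2},$$

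and both exponents are positive. Thus some constraint satisfies $g_i(x^1)\ge V_0=r_K^{\varepsilon-1}$, with $\varepsilon>0$ independent of $K$.

For large $K$, $\sum_{k\ge K}1/r_k\le2/r_K$. By (26), all subsequent points lie in a bounded set independent of $K$. Also $r_kV_0/2\ge2\log r_k$ for every $k\ge K$. So (27) applies as long as $g_i\ge V_0/2$, and the total decrease it permits is at most $2Cj/r_K<V_0/2$. By induction $g_i\ge V_0/2$ at every later point. ∎

## Conclusions

Strict complementarity is not needed for the primal iterates of Murphy's algorithm to converge superlinearly, even when the count is in Newton steps. This is achieved by leaving the subproblems unfinished. Solving them to a gradient tolerance of order $1/r_k$ can force a linear rate, while three steps per iteration give every order below $(1+\sqrt3)/2$. The estimates (3) of the degenerate multipliers then converge no faster than linearly.

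The thresholds reflect the lag in (14): the quality of the starting point in iteration $k$ is governed by the error of iteration $k-2$. Under strict complementarity the best order of a regular run increases with the number of steps through $4/3,\ 8/5,\ 16/9,\dots$ toward $2$. A degenerate constraint keeps the error at least of order $1/r_k$, and with affine constraints the limit falls to $(1+\sqrt5)/2$. With a curved constraint the limit is $(1+\sqrt3)/2$, which three steps already approach. To exceed it on $P_G$, a regular run must infinitely often take at least a fixed positive power of $r_k$ steps.

The lower bounds concern full Newton steps from the previous iterate with the update (3). They do not cover line searches, extrapolated starting points or primal-dual steps. Theorems 3 and 4(a) also leave open what can be gained by runs that violate (22).

---

1. Cominetti, R. and J.-P. Dussault, "Stable Exponential-Penalty Algorithm with Superlinear Convergence," J. Optimization Theory and Appl. 83 (1994).

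2. Dussault, J.-P., "Augmented Non-Quadratic Penalty Algorithms," Math. Programming 99 (2004).

3. Facchinei, F., A. Fischer and C. Kanzow, "On the Accurate Identification of Active Constraints," SIAM J. Optimization 9 (1998).

4. Fernández, D. and M. V. Solodov, "Local Convergence of Exact and Inexact Augmented Lagrangian Methods under the Second-Order Sufficient Optimality Condition," SIAM J. Optimization 22 (2012).

5. Gould, N. I. M., "On the Convergence of a Sequential Penalty Function Method for Constrained Minimization," SIAM J. Numerical Analysis 26 (1989).

6. Griva, I. and R. A. Polyak, "Primal-Dual Nonlinear Rescaling Method with Dynamic Scaling Parameter Update," Math. Programming 106 (2006).

7. Kort, B. W. and D. P. Bertsekas, "A New Penalty Function Method for Constrained Minimization," Proc. IEEE Conference on Decision and Control, 1972.

8. Laude, E., "All Roads Lead to Rome: Path-Following Augmented Lagrangian Methods via Bregman Proximal Regularization," arXiv:2602.15710, 2026.

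9. Monteiro, R. D. C. and S. J. Wright, "Local Convergence of Interior-Point Algorithms for Degenerate Monotone LCP," Computational Optimization and Appl. 3 (1994).

10. Murphy, F. H., "Improved Convergence Rate Results for a Class of Exponential Penalty Functions," Discussion Paper 115, Center for Mathematical Studies in Economics and Management Science, Northwestern University, 1974.

11. Qi, L., D. Sun and G. Zhou, "A New Look at Smoothing Newton Methods for Nonlinear Complementarity Problems and Box Constrained Variational Inequalities," Math. Programming 87 (2000).

12. Tseng, P. and D. P. Bertsekas, "On the Convergence of the Exponential Multiplier Method for Convex Programming," Math. Programming 60 (1993).
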